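# A Fagin Theorem for Clustering Euclidean Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gollapudi, Kumar and Sivakumar proposed specifying a clustering by a first-order sentence about comparisons of distances, and asked whether such sentences can capture familiar clustering methods. We answer this, up to a vanishing fraction of misplaced points, for independent samples from a bounded density of bounded variation and finite mean in a Euclidean space of fixed dimension. A first-order criterion can recover a family of target partitions if and only if some comparison-based algorithm can. For targets with thin boundaries, it can do so at a polynomial rate if and only if some criterion checkable in NP can. In dimension at least two, for densities bounded below on some ball, first-order criteria also match methods that see coordinates up to similarity, such as $k$-means. By contrast, formulas that define the clustering explicitly are limited to polylogarithmic rates, even for splitting a line at its median.

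**Categories and Subject Descriptors:** F.4.1 [Mathematical Logic]: Model theory; I.5.3 [Pattern Recognition]: Clustering

**General Terms:** Algorithms, Theory

**Keywords:** Clustering; First-order logic; Descriptive complexity; Consistency

## 1. INTRODUCTION

In programmable clustering [7], a user writes a first-order sentence saying which partitions are acceptable. The sentence may compare distances and ask whether two points share a cluster. Gollapudi, Kumar and Sivakumar gave algorithms for three such criteria, one of which can be satisfied for every number of clusters. The first problem they left open was to capture well-known clustering algorithms, or variants of them, in this language.

The language looks much too weak for that. It cannot count points, add distances or follow paths, whereas $k$-means takes averages and single linkage computes connected components. However, these methods are usually justified by what they recover from a random sample. So we ask: *which partitions of an unknown distribution can a first-order criterion recover, and from how many points?*

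We work in $\mathbb R^D$ for fixed $D$, with bounded densities of bounded variation and finite mean. A criterion recovers a target if, with probability tending to one, it accepts some clustering of the sample and *every* accepted clustering misplaces a vanishing fraction of the points. Our results are as follows.

* Whatever a comparison-based algorithm can recover, a single first-order criterion can recover. The criterion is satisfiable on every finite metric for every number of clusters. A solution can be found in polynomial time, and is unique when no distances tie (Theorem 11).
* For targets with thin boundaries, first-order criteria achieve a polynomial rate exactly when criteria checkable in NP do (also Theorem 11). This is our main result, a statistical counterpart of Fagin's theorem [5].
* If $D\ge2$ and each density is bounded below on some ball, access to approximate coordinates, up to similarity, adds nothing (Theorem 14). In particular one sentence recovers the $k$-means partition for all $k$, whenever the second moment is finite and the optimum is unique (Corollary 15).
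* For a fixed number of clusters, formulas that *define* the clustering recover the same targets (Theorem 12). But they can need super-polynomially more data than criteria, already on the line (Theorem 16).

Nothing is added to the vocabulary of [7]. The proof finds what it needs in the closest pairs of the sample. Their locations form a nearly independent subsample of polynomial size. Each pair can also store one bit, according to whether the clustering separates it. A clustering can therefore carry, in a few misplaced points, the record of a computation on the subsample, and a sentence can check that record. As with Fagin's theorem, the resulting sentences are not ones a person would write. Theorem 16 shows that some departure from tidy clusters is unavoidable.

Several earlier ideas enter. The difference between defining a relation and testing it was studied by Kolaitis [13]. Eickmeyer and Grohe [4] strengthen first-order logic by adjoining random relations. Shelah and Spencer [18] simulated second-order quantifiers on a small part of a random graph. Related constructions refute limit laws for random permutations [6, 14] and random geometric graphs [9], and our coding of relations by intervals in Section 3.5 is close to that of [14]. For a limit law, any growing definable set will do. We need a set of polynomial size that represents an unknown distribution. On the statistical side, the Poisson behavior of closest pairs is due to Silverman and Brown [19], and the prototype rule in Section 3.1 is that of Györfi and Weiss [8]. Recovery of coordinates from comparisons is known for bounded connected domains [1, 12]. We prove a polynomial-time version that also allows disconnected and unbounded supports, using shortest paths as in [20] and convex feasibility as in [3].

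## 2. MODELS AND DEFINITIONS

Formulas use equality and the relations *closer* and *equal* of [7], which mean $d(u,v)<d(x,y)$ and $d(u,v)=d(x,y)$. The *table* of a numbered point set lists these relations. A space has *no ties* if distinct pairs have distinct lengths. A *$k$-clustering* is an equivalence relation with exactly $k$ classes.

**DEFINITION 1 (METHODS).** A *method* is one of the following.

1. A *criterion* is a first-order sentence with an additional binary symbol $C$. It accepts the clusterings that satisfy it.
2. A *query* is a first-order formula $\chi(x,y)$. It accepts only the relation it defines.
3. An *algorithm* is randomized, always halts, and maps a table on $n$ points and a number $k\le n$ to a $k$-clustering. It accepts only its output.
4. A *verifier* is an NP predicate of a table, polynomially many random bits, and a clustering.

Criteria and polynomial-time algorithms are special cases of verifiers.

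**DEFINITION 2 (TRACTABLE).** A criterion is *tractable* if, on every $n$-point metric and for every $1\le k\le n$, it accepts a $k$-clustering that can be found in polynomial time, and it accepts no other $k$-clustering when there are no ties.

**DEFINITION 3 (TASK).** Fix $D\ge1$. A density $f$ on $\mathbb R^D$ is *regular* if it is bounded, $\int|x|f(x)\,dx<\infty$, and $\int|f(x+v)-f(x)|\,dx=O(|v|)$. An *instance* consists of a regular density $f$, a number $k\ge2$, and a Borel *target* $\lambda:\mathbb R^D\to[k]$. A *task* is any set of instances.

Mixtures of nonsingular Gaussians are regular, as are uniform densities on finite unions of convex bodies. Write $\mu$ for the law with density $f$.

Let $\tau(r)$ be the infimum of $1-\mu(K_1\cup\dots\cup K_k)$ over compact sets $K_i\subseteq\lambda^{-1}(i)$ at mutual distances greater than $r$. By inner regularity, $\tau(r)\to0$ as $r\to0$. The target is *thin* if $\tau(r)=O(r^c)$ for some $c>0$.

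**DEFINITION 4 (LOSS).** Draw $n$ independent points from $\mu$. The *error* of a $k$-clustering is the fraction of points on which it disagrees with $\lambda$, under the best numbering of its clusters. The *loss* of a method is the least $\varepsilon$ such that, with probability at least $1-\varepsilon$, it accepts some $k$-clustering and all accepted $k$-clusterings have error at most $\varepsilon$.

A method is *consistent* for a task if its loss tends to zero on every instance. It has *polynomial rate* if its loss is $n^{-\Omega(1)}$ on every instance.

Implied constants, including those in exponents, may depend on the instance. The formulas we construct do not. "With high probability" means that the failure probability is at most an inverse power of the sample size.

Let $\omega$ be the volume of the unit ball. For two independent points from a regular density, the probability of being within distance $r$ is
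$$G(r)=\int_{|v|\le r}\int f(x)f(x+v)\,dx\,dv=\omega r^D\Big(\int f^2+O(r)\Big).\tag{1}$$
The density $g=f^2/\int f^2$ is also regular. We write $\nu$ for its law.

We use Fagin's theorem in the following form.

**PROPOSITION 5** ([5]; see [10, 13]). *Let $W(\mathfrak A,S)$ be an NP property of ordered structures $\mathfrak A$ with at least two elements and relations $S$ on them. There is a first-order sentence $\psi(S,T)$ such that $W(\mathfrak A,S)$ holds if and only if $\mathfrak A\models\psi(S,T)$ for some relation $T$. If $W$ is the graph of a polynomial-time function $\mathfrak A\mapsto S$, then $\psi$ can be chosen to have exactly one solution $(S,T)$, computable in polynomial time.*

In the second case $T$ records the deterministic computation. Several relations can be packed into one of larger arity, by tagging tuples with the first two elements of the order.

## 3. CONSTRUCTIONS

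We first convert any method into one that reads a sample from $\nu$ and describes its answer briefly. Next we find such a sample, and an addressable memory, among the closest pairs. We then assemble the criterion. The last two subsections treat queries and coordinates.

### 3.1 Sketches

A *sketch* is a nonempty set of sample points, called *prototypes*, with labels in $[k]$. It defines a map $\sigma$ that gives each point the label of its nearest prototype. Its *error* is $\mu(\sigma\ne\lambda)$, minimized over permutations of the labels.

The *plurality sketch* of a clustering of $m$ points uses the first $\lfloor\sqrt m\rfloor$ points as prototypes. It labels each by the cluster most frequent in its Voronoi cell.

**LEMMA 6.** *For $m$ independent points from $\mu$, the following hold with high probability.*

*(i) For every sketch with at most $\sqrt m$ prototypes, the fraction of sample points with $\sigma\neq\lambda$ is $\mu(\sigma\ne\lambda)+O(m^{-1/5})$.*

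*(ii) For every $k$-clustering, if its error is $\varepsilon$ then its plurality sketch has error at most $2\varepsilon+\tau(2m^{-1/(8D)})+m^{-\Omega(1)}$.*

PROOF. (i) Fix the indices and labels of the prototypes, and condition on their positions. By Hoeffding's inequality, the fraction among the other points deviates by more than $m^{-1/5}$ with probability at most $2\exp(-m^{3/5})$. There are at most $(mk+1)^{\sqrt m}$ choices of indices and labels.

(ii) Put $r=m^{-1/(8D)}$. Partition the ball of radius $1/r$ about the origin into $O(m^{1/4})$ sets of diameter at most $r$. The mass outside this ball is $O(r)$. A set of mass $q$ contains no prototype with probability $(1-q)^{\lfloor\sqrt m\rfloor}$, and $q(1-q)^{\lfloor\sqrt m\rfloor}=O(m^{-1/2})$. So the mass farther than $r$ from all prototypes has expectation $O(r)$, and is at most $\sqrt r$ with high probability.

Given sets $K_i$ at mutual distances greater than $2r$, give label $i$ to the prototypes within $r$ of $K_i$. This labels correctly every point of $\bigcup K_i$ that is within $r$ of a prototype. Hence some labelling $\sigma^*$ of the prototypes has $\mu(\sigma^*\ne\lambda)\le\tau(2r)+\sqrt r$.

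On the sample, the plurality sketch disagrees with the clustering no more often than $\sigma^*$ does. Its empirical disagreement with $\lambda$ therefore exceeds that of $\sigma^*$ by at most $2\varepsilon$. Apply (i) to both sketches. □

**LEMMA 7.** *Let $V$ be a verifier or an algorithm that is consistent for a task. There is an NP predicate $W$ of a table, a number $k$ and a sketch, with the following property. On each instance there is a sequence $\eta(M)\to0$ such that, given $M$ independent points from $\nu$, with probability at least $1-\eta(M)$ some sketch is accepted and all accepted sketches have error at most $\eta(M)$.*

*If $V$ is an algorithm, $W$ is the graph of a polynomial-time function. If $V$ is a verifier with polynomial rate and the target is thin, then $\eta(M)=M^{-\Omega(1)}$.*

PROOF. We use rejection sampling to pass from $\nu$ to $\mu$. Let $N=\lfloor M/5\rfloor$ and $\beta=N^{-1/(20D)}$. Take four disjoint blocks of points, of sizes $2N,N,N,N$.

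The fourth block supplies independent fair bits. Pair off all its points but the first, and record which member of each pair is nearer to the first.

Pair off the first block, and let $\rho$ be the $\lceil N^{3/4}\rceil$-th smallest of the $N$ lengths. By (1) for $g$ and a Chernoff bound, with high probability $\kappa=\omega\rho^DN^{1/4}=\Theta(1)$. Condition on such a $\rho$.

Let $\hat g(y)$ be $N^{-3/4}$ times the number of points of the second block within $\rho$ of $y$. For a sample point $y$ this can be read from the table. Its variance is $O(N^{-3/4})$, and its mean is $\kappa$ times the average of $g$ over the ball of radius $\rho$ about $y$. As a function of $y$, that average is within $O(\rho)$ of $g$ in $L^1$. Thus
$$\mathbb E\int|\hat g-\kappa g|\,g=O(N^{-3/8}+\rho)=O(\beta^5),$$
and the integral is at most $\beta^4$ with probability $1-O(\beta)$. Condition on this as well.

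Let $\alpha(z)=\min(1,\beta/\sqrt z)$, which is $\beta^{-2}$-Lipschitz. Go through $\lfloor\sqrt N\rfloor$ points of the third block, and keep each point $y$ with probability $\alpha(\hat g(y))$, computed to within $\beta^2$. The sub-probability density of a kept point is within $O(\beta^2)$ of $g\,\alpha(\kappa g)$ in $L^1$. Moreover,
$$g\,\alpha(\kappa g)\le\beta\sqrt{g/\kappa}=c\beta f,\qquad c=\Big(\kappa\int f^2\Big)^{-1/2}=\Theta(1),$$
with equality unless $\kappa g<\beta^2$. On that exceptional set $f=O(\beta)$, so its $\mu$-mass is $O(\beta R^D+1/R)$ for every $R>0$. Take $R=\beta^{-1/(D+1)}$. We conclude that the kept points are independent, with a law within total variation $O(\beta^{1/(D+1)})$ of $\mu$. With high probability there are $\Omega(\beta\sqrt N)$ of them.

The predicate $W$ applies $V$ to the first $m$ kept points, using fresh bits. It accepts the plurality sketches of the $k$-clusterings that $V$ accepts. If $m<k$, or if points or bits run out, it accepts one fixed sketch.

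It remains to choose $m$. For a verifier let $m=\lfloor M^\gamma\rfloor$, with $\gamma>0$ so small that $m^2\beta^{1/(D+1)}=O(1)$ and $V$ needs $O(\sqrt M)$ bits. For an algorithm with no time bound, simulate all its runs on all inputs in order of size, for $\sqrt M$ steps in total. Let $m\le\log M$ be the largest size completed. Since $V$ always halts, there are finitely many runs of each size, so $m\to\infty$. In both cases Lemma 6(ii) gives the bound on $\eta$. □

### 3.2 Twins

Consider a space with $n\ge3$ points and no ties. List its pairs as $e_0,e_1,\dots$, with lengths $r_0<r_1<\cdots$. Let $b$ be the largest index for which $e_0,\dots,e_b$ are disjoint. Let $p$ be the endpoint of $e_0$ whose second nearest neighbor is closer.

For $1\le i\le b$ write $e_i=\{x_i,x_i'\}$, where $x_i$ is the endpoint nearer to $p$. We call these two points *twins*. The point $p$, the ordered set $\{x_1,\dots,x_b\}$ and the map $x_i\mapsto x'_i$ are all first-order definable.

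In probability estimates we instead choose $p$ from $e_0$ by a fair coin. A failure probability for the definable choice is at most twice that for the random choice. Put $\delta=n^{-1/(3D)}$.

**LEMMA 8.** *Draw $n$ independent points from $\mu$, with $n$ large. There are random points $z_1,z_2,\dots$ such that:*

*(i) given $p,z_1,\dots,z_j$, the law of $z_{j+1}$ is within total variation $\delta$ of $\nu$;*

*(ii) with high probability, $b\ge n^{1/4}$ and $z_i=x_i$ for all $i\le b$.*

PROOF. Let $r_*=n^{-1.4/D}$, and let $E_i$ be the event that $i\le b$ and $r_i\le r_*$. Put $z_i=x_i$ on $E_i$. Otherwise draw $z_i$ afresh from $\nu$.

(i) Off $E_{j+1}$ there is nothing to prove. Condition on $E_{j+1}$, on the coin, on the indices and positions of the points of $e_0,\dots,e_j$ (the *old* points), on the indices of $e_{j+1}$, and on $r_{j+1}=r$. Write the points of $e_{j+1}$, in order of index, as $u$ and $v=u+r\theta$, where $|\theta|=1$. The conditional density of $(u,\theta)$ is proportional to
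$$f(u)\,f(u+r\theta)\,I(u,v)\,Z(u,v).$$
Here $I$ indicates that $u$ and $v$ are farther than $r$ from the old points. The factor $Z$ is the probability that the remaining points are farther than $r$ from $u$ and $v$, given that they are farther than $r$ from each other and from the old points.

Under this last conditioning, fix all remaining points but one. That point has law $\mu$ conditioned to avoid at most $n$ balls, whose total mass is $O(nr^D)\le1/2$. So it falls within $r$ of $u$ or $v$ with probability $O(r^D)$. A union bound gives $Z=1-O(nr^D)$.

Also, $I=1$ outside a set of $u$ of volume $O(nr^D)$, and $\int|f(u)f(u+r\theta)-f(u)^2|\,du=O(r)$. Hence $(u,\theta)$ is within total variation $O(r+nr^D)=o(\delta)$ of a point from $\nu$ together with an independent uniform direction.

The points $u,v$ are exchangeable, and $\langle\theta,u-p\rangle>0$ implies $|u-p|<|v-p|$. So for every Borel set $B$,
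$$\Pr(x_{j+1}\in B)\ge2\Pr\big(u\in B,\ \langle\theta,u-p\rangle>0\big)\ge\nu(B)-\delta.$$
This proves (i).

(ii) Partition $\mathbb R^D$ into cubes of diameter $r\le n^{-1/D}$, with masses $q_i=O(r^D)$. For $s\in\{2,3\}$, let $Y_s$ count the $s$-sets of sample points that lie in one cube. Some $O(r^{-D})$ cubes carry half the mass, so by convexity
$$\mathbb EY_s=\binom ns\sum_i q_i^s=\Omega(n^sr^{D(s-1)}).$$
Counting overlapping $s$-sets, and using $nq_i=O(1)$, gives $\operatorname{Var}Y_s=O\big(\sum_{l<s}\sum_i(nq_i)^{s+l}\big)=O(\mathbb EY_s)$.

For $r=r_*$ we have $\mathbb EY_3=\Omega(n^{0.2})$. By Chebyshev's inequality, with high probability two pairs of length at most $r_*$ meet, and then $r_b\le r_*$.

For $r=n^{-1.7/D}$ we likewise get $Y_2=\Omega(n^{0.3})$ with high probability. The probability that two pairs of length at most $r$ meet is $O(n^3r^{2D})=O(n^{-0.4})$. Hence $b\ge n^{1/4}$ with high probability. □

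In particular, given $p$, the points $z_1,\dots,z_M$ are within total variation $M\delta$ of an independent sample from $\nu$.

### 3.3 An addressable memory

For $a\le b$ let $A_a=\{x_1,\dots,x_a\}$. Order points by distance from $p$, and close this order into a circle. The *$a$-letter* of a point is the first element of $A_a$ at or after it on the circle. Let $w_a$ be the word formed by the $a$-letters of $x_{a+1},\dots,x_b$, with positions numbered $a+1,\dots,b$. It is first-order definable from the parameter $x_a$.

If $a\le a'$, the $a'$-letter of a point determines its $a$-letter, and the two coincide when the former lies in $A_a$. Letters for the sequence $(z_i)$ are defined in the same way.

**LEMMA 9.** *Let $a\ge2$ and $a^3\delta\le1/2$. With probability $1-O(1/a)$ over $p,z_1,\dots,z_a$, each later $z_i$, given its predecessors, takes each $a$-letter with probability between $a^{-4}$ and $2a^{-1/2}$.*

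PROOF. At a cost of $a\delta$ in probability, take $z_1,\dots,z_a$ independent from $\nu$. Distance from $p$ has a continuous distribution. So the $\nu$-masses of the letters are distributed as the arcs cut by $a$ uniform points on a circle of length one. Some arc is shorter than $a^{-3}$ with probability at most $1/a$. Some arc is longer than $a^{-1/2}$ with probability at most $a(1-a^{-1/2})^{a-1}$. Now apply Lemma 8(i). □

Fix an arity $t$ and put $L=200tD$. Let $a$ be the least index such that no word of length $L$ occurs at two positions of $w_a$. Call the space *ready* if $a$ exists, $a\ge2$, and every word in $A_a^t$ occurs in $w_a$. The point $x_a$ is first-order definable, and readiness is a first-order property.

**LEMMA 10.** *With high probability the sample is ready and $n^{1/(5L)}\le a\le a_+$, where $a_+=\lceil n^{6/L}\rceil$.*

PROOF. We use Lemma 8(ii) to identify $x_i$ with $z_i$. The subwords of length $L$ in $w_a$ are distinct, so $b-a-L+1\le a^L$. With $b\ge n^{1/4}$ this gives the lower bound.

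Lemma 9 applies to $a_+$. Fix positions $a_+<i<j\le n$, and reveal the $a_+$-letters in order. For the subwords of length $L$ at $i$ and $j$ to agree, each of $L$ letters must equal one already revealed. This has probability at most $(2a_+^{-1/2})^L=O(n^{-3})$. A union bound over $i,j$ gives $a\le a_+$.

The positions between $a_+$ and $n^{1/4}$ contain $\Omega(n^{1/4})$ disjoint blocks of length $t$. Given the past, each block spells a prescribed word with probability at least $a_+^{-4t}=\Omega(n^{-0.12})$. So with high probability all $a_+^t$ words occur in $w_{a_+}$. An occurrence there of a word over $A_a$ is also an occurrence in $w_a$. □

In a ready space, the *cell* of $\bar u\in A_a^t$ is the position where $\bar u$ first occurs in $w_a$. Distinct tuples have distinct cells, all greater than $a$. Any clustering $C$ thus stores a first-order definable relation on $A_a$:
$$R_C(\bar u)\iff\neg C(x_i,x_i'),\quad\text{where $i$ is the cell of }\bar u.$$

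### 3.4 The criterion

We can now prove the main result.

**THEOREM 11.** *Consider any task in $\mathbb R^D$.*

*(a) It has a consistent criterion if and only if it has a consistent algorithm. The criterion can be chosen tractable.*

*(b) If its targets are thin, it has a criterion with polynomial rate if and only if it has a verifier with polynomial rate. If the verifier is a polynomial-time algorithm, the criterion can be chosen tractable.*

PROOF. A criterion is a verifier, and exhaustive search turns it into an algorithm. For the converses, let $V$ be the given method and take $W$ from Lemma 7.

**The sentence.** Regard $A_a$ as an ordered structure with its table. Let $M$ be the largest number of the form $2^{2^j}$ that is at most $a$, so that $\sqrt a<M\le a$. Apply Proposition 5 to the property

> $2\le k<a$, and $W$ accepts the sketch $\sigma$ on $x_1,\dots,x_M$ and $k$.

Numbers up to $a$ are represented by elements of $A_a$. Pack $k$, $\sigma$ and the witness into one relation $R$, of arity $t$, and call the resulting sentence $\psi(R)$. If $V$ is an algorithm, $\psi$ has exactly one solution for each $2\le k<a$, computable in polynomial time. The arity $t$ depends only on $W$. We use this $t$ in Section 3.3.

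On a ready space, a solution $R$ determines a labelling. Every point $x$ receives the label $\sigma(x)$, with two exceptions:

* For $j\le k$, the point $x_j'$ receives the label $j$.
* If $i$ is the cell of $\bar u$, then $x_i'$ receives $\sigma(x_i)$ when $R(\bar u)$ is false, and the cyclically next label when it is true.

The exceptions concern different points, since cells exceed $a$. Let $C_R$ be the resulting clustering. It has exactly $k$ clusters, it is first-order definable from $R$, and it stores $R$, in the sense that $R_{C_R}=R$.

For the remaining cases, order the space by listing $x_1,\dots,x_b$ and then the other points by distance from $p$. Call a clustering *trivial* if every point that is separated from a later point is a singleton. There is exactly one trivial $k$-clustering for each $k$.

The criterion $\Phi$ says that $C$ is an equivalence relation and that one of the following holds:

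1. The space has ties or fewer than three points.
2. The space is not ready, and $C$ is trivial.
3. The space is ready, and $C$ is trivial and either has one cluster or separates all of $x_1,\dots,x_a$.
4. The space is ready, $\psi(R_C)$ holds on $A_a$, and $C=C_{R_C}$.

On a ready space, clause 3 covers exactly $k=1$ and $k\ge a$. For $2\le k<a$, the accepted $k$-clusterings are exactly the $C_R$ for which $R$ solves $\psi$ with that $k$. So $\Phi$ is tractable when $V$ is an algorithm.

**Its loss.** Fix an instance. By Lemmas 8 and 10, with high probability the sample is ready, $k<a$, $x_i=z_i$ for $i\le b$, and
$$n^{1/(10L)}\le M\le n^{7/L}.$$
Although $M$ depends on the sample, at most seven numbers of the form $2^{2^j}$ lie in this range. For each of them, the conclusion of Lemma 7 fails on $z_1,\dots,z_M$ with probability at most $\eta(M)+M\delta$.

Let $\eta^*$ be the largest of these values of $\eta$. Except with probability $7\eta^*+n^{-\Omega(1)}$, the sentence $\psi$ has a solution with the given $k$, and every such solution contains a sketch of error at most $\eta^*$.

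These sketches have at most $a\le\sqrt n$ prototypes, so Lemma 6(i) applies to all of them on the full sample. The exceptions relabel at most $k+a_+^t=O(n^{0.03})$ points. Hence the loss of $\Phi$ is $O(\eta^*)+n^{-\Omega(1)}$. This tends to zero in case (a) and is $n^{-\Omega(1)}$ in case (b). □

### 3.5 Queries

A query has no clustering in which to find a computation recorded. However, a short enough record appears in the data by chance.

**THEOREM 12.** *A task whose instances all have the same $k$ has a consistent query if and only if it has a consistent algorithm. If its targets are thin and a polynomial-time algorithm has polynomial rate, the query can have loss $(\log n)^{-\Omega(1)}$.*

PROOF. An algorithm can evaluate a query. Conversely, take $\psi$ and $t$ from the preceding proof. We choose $a$ differently.

Say that an interval of $w_{a+1}$ *codes* the set of $\bar u\in A_a^t$ for which $x_{a+1}\bar u$ occurs in the interval. Call $a$ *full* if every $t$-ary relation on $A_a$ is coded by an interval. This is first-order: it says that the empty relation is coded, and that the coded relations are closed under adding a tuple. Let $a$ be the largest full index. There are at most $n^2$ intervals, so $a\le2\log_2n$.

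Let $a_-=\lfloor(\log n)^{1/(2t)}\rfloor$. Each of the $n^{o(1)}$ relations on $A_{a_-}$ is coded by a word of length at most $(t+1)\sqrt{\log n}$. Under the conclusion of Lemma 9 for $a_-+1$, a block spells this word with conditional probability at least $n^{-o(1)}$. There are $n^{1/4-o(1)}$ disjoint blocks. So $a_-$ is full with probability $1-O(1/a_-)$.

The query $\chi(x,y)$ says that some interval codes a solution of $\psi$ with the given $k$, and that $x$ and $y$ receive the same label. We use the labelling above with only its first exception. The solution is unique, so $\chi$ defines a $k$-clustering when $a>k$. Since $a_-\le a\le2\log_2n$, the number $M$ again has $O(1)$ possible values, all at least $(\log n)^{\Omega(1)}$. The loss is then bounded as in Theorem 11, with the additional term $O(1/a_-)$. □

### 3.6 Methods that use coordinates

Comparisons cannot reveal position, orientation or scale. We therefore compare criteria with methods that see coordinates up to a similarity.

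**DEFINITION 13 (NUMERICAL METHODS).** A *numerical* algorithm or verifier has a precision $c\ge1$. In place of the table of a sample $\xi_1,\dots,\xi_m$, it receives rational points within $m^{-c}$ of $T\xi_1,\dots,T\xi_m$, for some similarity $T$ with $T\xi_1=0$ and $|T\xi_2|=1$. Its loss is measured against the worst choice of these points, made without seeing its random bits.

**THEOREM 14.** *Let $D\ge2$, and suppose every density of the task is bounded below by a positive constant on some ball. Then the criteria and queries of Theorems 11 and 12 also exist when the given algorithm or verifier is numerical.*

PROOF. From the table of $M$ points drawn from $\mu$, we compute in polynomial time an input that, with high probability, is valid for the first $m=M^{\Omega(1)}$ of them. This suffices. Apply the numerical method, label all $M$ points by the plurality sketch, and relabel the first $k$ points with $1,\dots,k$. If any step fails, use a fixed clustering. By Lemma 6 this gives a method of the same kind that reads only the table. It inherits consistency, and for thin targets it inherits polynomial rate.

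Rescale so that $\omega\int f^2=1$, which does not affect the table. Let $f$ be bounded below on a ball $B$ of radius $r_B$. Put
$$h=1/\lfloor M^{1/(100D)}\rfloor,\qquad s=h^{10},\qquad m=\lfloor h^{-1/(c+4)}\rfloor.$$
Let $\hat G$ be the empirical distribution function of the lengths of $\lfloor M/2\rfloor$ disjoint pairs. With high probability:

* $|\hat G-G|\le M^{-1/3}$ everywhere, by the Dvoretzky–Kiefer–Wolfowitz inequality;
* every ball of radius $s^2$ inside $B$ contains a sample point, since such balls have mass $\Omega(M^{-1/5})$;
* the first $m$ points have norm at most $m^2\le1/(2h)$, one of them is within $r_B/2$ of the center of $B$, and $|\xi_1-\xi_2|\ge1/m$.

**Short distances.** Call a pair at distance $d$ a *hop* if $s^D\le\hat G(d)\le(3s)^D$. Give it weight $\hat G(d)^{1/D}$, rounded to a multiple of $s^2$. By (1), its weight is $d(1+O(s))$.

Let $\ell(u,v)$ be the least weight of a chain of hops whose ends are at least as far apart as $u$ and $v$. It is computable from the table, and $\ell(u,v)\ge(1-O(s))\,d(u,v)$. If $d(u,v)\le r_B$, walk along a diameter of $B$ in steps of $2s$, replacing each stop by a sample point within $s^2$. This shows that $\ell(u,v)=d(u,v)+O(s)$.

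**Local coordinates.** A *frame* consists of a point $o$ among the first $m$ and sample points $v_1,\dots,v_D$ such that
$$|\ell(o,v_i)-h|\le h^9,\qquad|\ell(v_i,v_j)-\sqrt2h|\le h^9\quad(i\ne j).$$
The Gram matrix of the vectors $(v_i-o)/h$ is within $O(h^8)$ of the identity. So there are orthonormal coordinates with origin $o$ in which $v_i$ is within $O(h^9)$ of $h$ times the $i$-th unit vector.

Call a sample point $u$ *local* if $\ell(o,u)\le h$. Its $i$-th coordinate is then within $O(h^9)$ of
$$\hat u_i=\frac{\ell(o,u)^2+h^2-\ell(v_i,u)^2}{2h}.$$

**Distant points.** For each of the first $m$ points $x$, let $P_x$ be the set of $z\in[-1/h,1/h]^D$ such that
$$|z-\hat u|^2-|z-\hat v|^2\le h^7\quad\text{for all local $u,v$ with }d(x,u)\le d(x,v).$$
This is a polytope. Removing the hats changes the left side by $O(h^8)$, so $x\in P_x$ for every frame.

By linear programming, search the at most $mM^D$ frames for one in which every $P_x$ has width at most $h^3$ in each coordinate. Such a frame locates all $m$ points to within $O(h^3)$. After normalizing by the first two points, the errors are $O(m^4h^3)=o(m^{-c})$, as required.

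It remains to show that the search succeeds. Take $o$ within $r_B/2$ of the center of $B$. It belongs to a frame, because the sample is dense in $B$. Let $z\in P_x$. Choose $y\in\mathbb R^D$ with $|y-o|=h/4\le|y-x|$. Consider the sphere through $y$ centered at $x$, and its cap of points within $h/4$ of $y$.

The sphere has radius between $h/4$ and $2/h$. So the cap has height $\Omega(h^3)$ and base radius $\Omega(h)$. Since $D\ge2$, it has width $\Omega(h^3)$ in every direction. Hence it contains $u,v$ with
$$|z-u|^2-|z-v|^2=2\langle z-x,v-u\rangle=\Omega(h^3|z-x|).$$
Replace $u$ and $v$ by sample points within $2s^2$ of them, inside and outside the sphere respectively. These points are local, and the left side changes by $O(s^2/h)$. Their constraint in $P_x$ now gives $|z-x|=O(h^4)$, so this frame passes the test. □

**COROLLARY 15.** *Each of the following tasks has a single tractable criterion that is consistent for it.*

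*(a) (Single linkage.) The task of all $k\ge2$ and regular densities whose support has exactly $k$ connected components, all compact. The target is the partition into components.*

*(b) ($k$-means.) For $D\ge2$, the task of all $k\ge2$ and regular densities that are bounded below on some ball, have finite second moment, and have a unique optimal set of $k$ centers. The target is the Voronoi partition of these centers.*

*In (b), a tractable criterion attains polynomial rate if $k$ is fixed, the supports are bounded, and the cost grows at least quadratically near the optimal centers.*

PROOF. (a) The sample becomes dense in the support, so single linkage finds the components with probability tending to one. Apply Theorem 11.

(b) Use the numerical algorithm that solves $k$-means exactly on its input. After undoing $T$, the empirical measure of that input tends to $\mu$ in the quadratic Wasserstein metric, in probability. Optimal centers converge under such convergence when the limit has a unique optimum [15]. The Voronoi boundaries are null, so the algorithm is consistent. Apply Theorem 14.

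For fixed $k$ and $D$, exact $k$-means takes polynomial time [11]. With bounded support, Hoeffding's inequality over a grid of centers shows that the empirical cost is uniformly within $O(m^{-1/3})$ of the true cost, with high probability. By uniqueness and quadratic growth, the centers are then within $O(m^{-1/6})$ of the optimum. All misplaced points lie within $O(m^{-1/6})$ of finitely many fixed hyperplanes. So the rate is polynomial. The target is thin because its boundaries lie in those hyperplanes. □

## 4. A LOWER BOUND FOR LINE METRICS

Theorem 12 gives a much slower rate than Theorem 11. We show that this gap is real, using the sensitivity of constant-depth circuits. The argument is a form of the known fact that such circuits cannot detect a small bias in a coin [17].

The *bisection task* has $D=1$ and $k=2$. For $\theta\in[1/4,1/2]$, its density is $1-\theta$ on $[0,1]$ and $\theta$ on $(1,2]$. The target splits the line at the median $s(\theta)=1/(2-2\theta)$. Sorting the sample by distance from an extreme point and cutting it in half has loss $O(n^{-1/3})$. So, by Theorem 11, a tractable criterion has polynomial rate for this task.

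**THEOREM 16.** *For every query there is a constant $c$ such that, for almost every $\theta$, its loss on the bisection task exceeds $(\log n)^{-c}$ for infinitely many $n$. The same holds for every criterion that, on line metrics without ties, accepts a split into two intervals whenever it accepts a $2$-clustering.*

PROOF. Fix reals $u,v$. Let $F_{u,v}(\theta)$ be the probability that $\chi(u,v)$ holds in the space formed by $u$, $v$ and $n-2$ sample points. Write each sample point as $U_i+B_i$, where $U_i$ is uniform on $[0,1]$ and $B_i$ is a bit of mean $\theta$. Once the $U_i$ are fixed, each atomic formula depends on at most four bits. So $\chi(u,v)$ is computed from the bits by a circuit of polynomial size and some constant depth $c$.

Call a bit *pivotal* if flipping it changes the output. Boppana [2] proved that a circuit of size $S$ and depth $c$ has $O((\log S)^{c-1})$ pivotal bits in expectation on a uniform input.

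Generate each $B_i$ by making it a fair bit with probability $1/2$, and otherwise a bit of mean $2\theta-1/2$. Whether a bit is pivotal is independent of how that bit was generated. So the expected number of pivotal bits is twice the expected number of pivotal fair bits. Boppana's bound applies to the latter after the other bits are fixed. By the Margulis–Russo formula (see [16]), the derivative in $\theta$ of the acceptance probability is at most the expected number of pivotal bits in absolute value. Therefore
$$|F'_{u,v}(\theta)|\le\Lambda=O((\log n)^{c-1}).\tag{2}$$

Put $\varepsilon=(\log n)^{-c}$, and call $\theta$ *good* if the loss at sample size $n$ is at most $\varepsilon$. For good $\theta$, by symmetry, $\chi$ answers wrongly on the first two sample points with probability at most $3\varepsilon$.

Suppose $\theta<\theta'$ are good and $\theta'-\theta\ge108\varepsilon$. The interval $J=(s(\theta),s(\theta'))\subseteq[2/3,1]$ has length at least $\frac89(\theta'-\theta)$. Draw $u$ uniformly from $J$ and $v$ uniformly from $[0,1/2]$. Both densities are at least $1/2$ on $[0,1]$. So under either parameter, $\chi(u,v)$ is wrong with probability at most $24\varepsilon/|J|\le1/4$.

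The correct answer is "no" under $\theta$ and "yes" under $\theta'$. Averaging (2) over $u,v$ gives $\theta'-\theta\ge1/(2\Lambda)$. Thus the good parameters in any interval shorter than $1/(2\Lambda)$ lie within $108\varepsilon$ of each other. The good set has measure $O(\Lambda\varepsilon)\to0$, so the parameters that are good for all large $n$ form a null set.

Finally, consider a criterion as in the statement. Every split into two intervals separates some ball $\{x:d(u,x)\le d(u,v)\}$ from its complement. Using the definable order of Section 3.4, a query can select the first pair $(u,v)$ whose ball gives an accepted $2$-clustering. The loss of this query is at most that of the criterion, so the first part applies. □

The algorithms for line metrics in [7] search among partitions into intervals. Theorem 16 shows that confining a criterion to such partitions can turn a polynomial rate into a polylogarithmic one, even when the target itself consists of two intervals.

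## 5. CONCLUSIONS

On samples from regular densities in fixed dimension, first-order criteria recover everything that comparison-based algorithms recover. For thin targets they match NP verifiers up to a polynomial change in sample size. Their advantage over queries comes from testing a clustering that is allowed to misplace a few points.

The accuracy guarantees concern random samples, and we make no such claim for worst-case metrics. Our exponents are small, and depend on the dimension and on the method being simulated. It would be interesting to know whether a criterion can approach the rate $n^{-1/2}$ for $k$-means, and which metric measure spaces can take the place of $\mathbb R^D$.
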